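\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ovf}{\mathsf{overflow}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\pto}{\Rightarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Stream Productivity and Balanced Outermost Termination:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Zantema and Raffelsieper states that an orthogonal stream
specification is productive for all ground terms exactly if its extension by the
rule $x:\sigma\to\ovf$ is balanced outermost terminating. We prove the
implication from termination to productivity as stated, and show by a three-rule
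example that the converse is false as stated. For all specifications in their
format, we prove that the equivalence holds for reductions from ground terms once
the extra rule is confined to the root, or once reductions in which $\ovf$ blocks
a rule are disregarded. The proof is short and self-contained. Its hard direction
is one induction on the number of parallel steps needed to produce an element.
\end{abstract}

\section{Introduction}

A stream can be specified by rewrite rules using the constructor `$:$', which
prefixes a data element to a stream. For example, the rule
$\sy{a}\to 0:\sy{a}$ specifies the stream of zeros. Such a specification is
\emph{productive} \cite{S89} if rewriting delivers arbitrarily long initial
segments of the stream. For all ground terms to be productive, it suffices that
each of them rewrites to a term with `$:$' at the root.

Zantema and Raffelsieper \cite{ZR} proposed to detect this by adding the rule
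$x:\sigma\to\ovf$, which stops an outermost reduction when `$:$' reaches the
root. They consider outermost reductions that are \emph{balanced}, meaning that
no redex is neglected forever. Their main result \cite[Theorem~4]{ZR} says that a
specification is productive for all ground terms if and only if the extended
system has no infinite balanced outermost reduction.

The extra rule can also fire below the root, however, and there it can destroy an
element that another rule is waiting for. The specification
\begin{equation}\label{eq:cex}
\sy{a}\to 0:\sy{a},\qquad
\sy{c}\to\sy{f}(\sy{a},\sy{a},\sy{c}),\qquad
\sy{f}(x:\sigma,\,y:\tau,\,\rho)\to x:\sigma
\end{equation}
is productive. Yet the extended system rewrites $\sy{c}$ by outermost steps to
$\sy{f}(\ovf,\ovf,\sy{c})$, and repeating this is balanced
(Example~\ref{ex:cex}). So the ``only if'' half of the theorem is false in its
literal form, and we cannot prove it.

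We prove the ``if'' half as stated, and we show that the phenomenon in
(\ref{eq:cex}) is the only obstacle to the other half on ground terms. For every
specification in the format of \cite{ZR}, productivity is equivalent to the
absence of infinite balanced outermost reductions from ground terms in which
$\ovf$ never blocks a rule. It is also equivalent to balanced outermost
termination on ground terms when the extra rule is confined to the root, which is
the intuition given in \cite{ZR}. In the case for which \cite{ZR} uses
termination tools (no data rules, at most one stream argument per symbol), the
original equivalence holds on ground terms.

The hard part is to show that a balanced reduction finds a `$:$' at the root
whenever some reduction does. In \cite{ZR} this takes six lemmas, which permute
steps, project an infinite reduction over a step, and then restore outermostness
and balance. We do none of this. We count the parallel steps needed to reach
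`$:$'. This number never increases, it drops at each root step, and it is smaller
for the arguments that a rule is waiting for. The only fact about commuting steps
that we use is the diamond property of parallel rewriting, whose short proof is
included.

That fair strategies find a result whenever one exists is classical. O'Donnell
\cite{OD77} proved that outermost-fair rewriting is normalizing for orthogonal
systems; see \cite{vR97,vO99} for extensions and \cite{M97} for reduction to
root-stable form. The consequence for productivity is noted in \cite{EGH09}, so
the equivalence of (1) and (2) in our Theorem~\ref{thm:main} is essentially
known. We use none of these results. Measures on parallel reductions that
decrease under projection occur in \cite{SR93,vO99,BKLR17}, and arguments by
distance to a normal form in \cite{vOT16}; our measure is a simple member of this
family. Splitting a fair reduction into fair reductions of the arguments is used
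by Raffelsieper \cite[Theorem~9]{R12} for rules whose right-hand sides all start
with a constructor, and ignoring redexes below `$:$' is the idea behind the
context-sensitive method of \cite{ZR10}. Our contribution is the counterexample,
the corrected statement and the short proof.

\section{The Main Result}

We recall the setting of \cite{ZR}. Terms are well-sorted, with sorts $d$ (data)
and $s$ (stream). The symbols in $\Sigma_d$ have types $d^n\to d$, those in
$\Sigma_s$ have types $d^n\times s^m\to s$, and `$:$' is a further symbol of type
$d\times s\to s$. A \emph{ground term} is a variable-free term over these
symbols; in particular it does not contain $\ovf$. A \emph{cons} is a term with
root `$:$'.

\begin{definition}
A \emph{stream specification} consists of a terminating TRS $R_d$ over
$\Sigma_d$, whose set of ground normal forms of sort $d$ is called $D$, and a set
$R_s$ of rules $f(u_1,\dots,u_n,t_1,\dots,t_m)\to t$ with $f\in\Sigma_s$, in
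which each stream argument $t_j$ is a variable or has the form $x:\sigma$ with
variables $x,\sigma$. The system $R=R_d\cup R_s$ must be orthogonal. It must also
be \emph{exhaustive}: $f(u_1,\dots,u_n,u_{n+1}:t_1,\dots,u_{n+m}:t_m)$ is a redex
whenever $f\in\Sigma_s$ and all $u_j$ are in $D$.
\end{definition}

Data terms have no stream subterms, and a cons is never an $R$-redex. The shape
and linearity of the left-hand sides give the following.
\begin{itemize}
\item[($*$)] Whether $f(u_1,\dots,u_n,t_1,\dots,t_m)$, with $f\in\Sigma_s$, is a
redex depends only on $f$, the data arguments, and the set of those $j$ for which
$t_j$ is a cons. Enlarging this set preserves being a redex.
\end{itemize}

The specification is \emph{productive} if every ground term of sort $s$ has, for
every $n$, an $R$-reduct of the form $u_1:\cdots:u_n:t$. Equivalently, every
ground term of sort $s$ reduces to a cons: apply the latter property to the
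successive tails.

Put $R^+=R\cup\{x:\sigma\to\ovf\}$, with $\ovf$ a fresh constant of sort $s$. The
$R^+$-redexes are thus the $R$-redexes and the conses. We write $p\le q$ if the
position $p$ is a prefix of $q$, and say that $p$ is \emph{above} $q$ if $p<q$. A
step is \emph{outermost} if there is no redex, of the system under consideration,
above the contracted one.

\begin{definition}
In a reduction $t_0\to t_1\to\cdots$, a position $p$ of $t_i$, and the subterm
there, is \emph{frozen} if no step from $t_i$ onwards takes place at a position
$\le p$. An infinite reduction is \emph{balanced} if none of its terms has a
frozen redex. A TRS is \emph{balanced outermost terminating} if it has no
infinite balanced reduction consisting of outermost steps.
\end{definition}

This is \cite[Definition~3]{ZR} in different words. Positions above a frozen
position are frozen too, and the symbol at a frozen position never changes.

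\begin{example}\label{ex:cex}
The rules (\ref{eq:cex}), with $\Sigma_d=\{0\}$ and $R_d=\emptyset$, form a
stream specification. It is productive. Indeed, $\sy{a}$ reduces to a cons, so
does $\sy{f}(t_1,t_2,t_3)$ whenever $t_1$ and $t_2$ do, and hence so does
$\sy{c}$; structural induction covers all ground terms of sort $s$. In $R^+$ we
have
\begin{align*}
\sy{c}&\to\sy{f}(\sy{a},\sy{a},\sy{c})
 \to\sy{f}(0:\sy{a},\sy{a},\sy{c})
 \to\sy{f}(\ovf,\sy{a},\sy{c})\\
&\to\sy{f}(\ovf,0:\sy{a},\sy{c})
 \to\sy{f}(\ovf,\ovf,\sy{c}),
\end{align*}
and we repeat this round forever on the inner $\sy{c}$. No subterm with root
$\sy{f}$ is ever a redex, so all steps are outermost. Every redex in the first
two arguments of an $\sy{f}$ is contracted or erased in the round that created
this $\sy{f}$, and $\sy{c}$ is contracted in the next round. So the reduction is
balanced, and $R^+$ is not balanced outermost terminating.
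\end{example}

The completeness proof in \cite{ZR} deletes the overflow steps in order to obtain
a balanced outermost $R$-reduction, and this is where it fails. In the example,
deleting them creates the redex $\sy{f}(0:\sy{a},0:\sy{a},\sy{c})$ at the root,
which the remaining steps ignore. The next definition isolates this situation.

\begin{definition}
A term is \emph{spoiled} if it is not an $R$-redex, but becomes one when those of
its arguments that are equal to $\ovf$ are replaced by conses. An
$R^+$-reduction is \emph{clean} if none of its terms has a spoiled subterm.
\end{definition}

\begin{theorem}\label{thm:main}
For every stream specification the following are equivalent.
\begin{enumerate}
\item[(1)] The specification is productive.
\item[(2)] Every infinite balanced outermost $R$-reduction from a ground term
reaches a cons.
\item[(3)] There is no infinite clean balanced outermost $R^+$-reduction from a
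ground term.
\end{enumerate}
In particular, if $R^+$ is balanced outermost terminating, then the specification
is productive.
\end{theorem}

Condition (2) is balanced outermost termination on ground terms for $R$ together
with an overflow rule that applies at the root only: such a rule ends an
outermost reduction at the first cons and has no other effect. In (3), the word
``clean'' cannot be dropped by Example~\ref{ex:cex}, nor can ``ground'' by
Example~\ref{ex:open} below.

Both directions of the proof use the following notions. A position, or the
subterm there, is \emph{exposed} if there is no `$:$' above it. A \emph{run} is
an infinite sequence $v_0,v_1,\dots$ of ground terms in which each transition is
either an $R$-step at a specified position or idle. Frozen positions are defined
as for reductions, idle transitions not counting as steps. A run is \emph{fair}
if none of its terms has an exposed $R$-redex that is frozen.

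To compare runs with $R^+$-reductions, write $v\succeq t$ if $v$ is ground and
$t$ arises from $v$ by replacing zero or more cons subterms by $\ovf$.

\begin{lemma}\label{lem:cover}
Let $v\succeq t$.
\begin{enumerate}
\item[(a)] At each position of $t$ not carrying $\ovf$, the two terms have the
same symbol, and $v$ has an $R$-redex there if and only if $t$ has an $R$-redex
or a spoiled subterm there.
\item[(b)] If $t\to t'$ is an $R$-step, then there is an $R$-step $v\to v'$ at
the same position with $v'\succeq t'$. If it is an overflow step, then
$v\succeq t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Data subterms are not altered, and a stream argument is a cons in $v$ exactly if
it is a cons or $\ovf$ in $t$. So (a) follows from ($*$). For (b), let the step
contract $\ell\theta$ to $r\theta$. As $\ell$ is linear and does not contain
$\ovf$, the corresponding subterm of $v$ is $\ell\theta'$ with
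$z\theta'\succeq z\theta$ for all variables $z$ of $\ell$, and then
$r\theta'\succeq r\theta$. An overflow step just replaces a further cons.
\end{proof}

\section{Soundness}

Here we show that each of (2) and (3) implies (1). We build a fair run by
visiting all positions in turn, and then insert overflow steps where they can do
no harm. The first lemma is also in \cite{ZR}.

\begin{lemma}\label{lem:progress}
A ground term of sort $s$ that is not a cons has an exposed $R$-redex.
\end{lemma}

\begin{proof}
Take a deepest exposed subterm of sort $s$ that is not a cons. All its stream
arguments are conses. If one of its data arguments contains a redex, that redex
is exposed. Otherwise the subterm itself is a redex, by exhaustiveness and ($*$).
\end{proof}

\begin{proof}[Proof of Soundness of Theorem~\ref{thm:main}]
Let $v_0$ be a ground term of sort $s$ that does not reduce to a cons. Fix a
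sequence $q_0,q_1,\dots$ in which every position occurs infinitely often. If
$v_i$ has an exposed $R$-redex at a position $\le q_i$, obtain $v_{i+1}$ by
contracting the topmost one; otherwise idle. All steps of this run are outermost
for $R^+$. The run is fair: a frozen exposed $R$-redex at $p$ would stay
unchanged and exposed, since outermost steps cannot take place inside it, and so
would cause a step at a position $\le p$ as soon as $q_i=p$. By fairness and
Lemma~\ref{lem:progress}, the run has infinitely many steps.

The same construction with the word ``exposed'' omitted gives an infinite
balanced outermost $R$-reduction from $v_0$. This refutes (2).

To refute (3), return to the fair run, and call a cons in $v_i$ \emph{dead} if it
is exposed and frozen. All later steps are at positions disjoint from a dead
cons, because it is frozen and steps occur only at exposed positions. Hence it
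stays in place and stays dead. Moreover,
\begin{itemize}
\item[($\dagger$)] there is no $R^+$-redex above a dead cons,
\end{itemize}
since it has no cons above it, and an $R$-redex above it would be exposed and
frozen.

Now follow the run, but at each stage $i$ first rewrite to $\ovf$ all dead conses
of $v_i$ that have not been rewritten yet. By disjointness the original steps
remain possible. We get an infinite $R^+$-reduction from $v_0$, each term $t$ of
which arises from the current $v_i$ by replacing some dead conses by $\ovf$.

By Lemma~\ref{lem:cover}(a), every $R^+$-redex position of $t$ is one of $v_i$.
So the original steps are still outermost, and the inserted ones are outermost by
($\dagger$). A spoiled subterm of $t$ would give an $R$-redex of $v_i$ above a
dead cons, so the reduction is clean. Finally, let $t$ have a redex at $p$. If
$p$ is not frozen in $v_i$, one of the remaining original steps is at a position
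$\le p$. If it is frozen, then the topmost $R^+$-redex of $v_i$ at a position
$\le p$ is exposed and frozen, so by fairness it is a dead cons. This cons is
still present in $t$, and is rewritten in the current stage. Hence the reduction
is balanced.
\end{proof}

\section{Completeness}

Here we show that (1) implies (2) and (3). A \emph{parallel step} $t\pto t'$
between ground terms is defined inductively. It is either a \emph{root step}
$\ell\theta\pto r\theta$ with $\ell\to r\in R$, or an \emph{inner step}
$g(t_1,\dots,t_k)\pto g(t_1',\dots,t_k')$ with $k\ge0$ and $t_j\pto t_j'$ for all
$j$. The relation $\pto$ is reflexive, and
${\to_R}\subseteq{\pto}\subseteq{\to_R^*}$. We need its standard diamond property
\cite[Section~6.4]{BN98}, together with one detail from the proof.

\begin{lemma}\label{lem:diamond}
If $t\pto t'$ and $t\pto v$, then $t'\pto w$ and $v\pto w$ for some $w$. If
$t\pto t'$ is a root step and $v\ne t'$, then $v\pto w$ can be taken to be a root
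step.
\end{lemma}

\begin{proof}
Use induction on $t$. If both steps are inner, apply the induction hypothesis to
the arguments. If both are root steps, then $v=t'$ by orthogonality. Otherwise,
by symmetry, let $t=\ell\theta$ and $t'=r\theta$, and let $t\pto v$ be inner.
Since the rules do not overlap and $\ell$ is linear, $v=\ell\theta'$ with
$z\theta\pto z\theta'$ for all variables $z$ of $\ell$. Take $w=r\theta'$.
\end{proof}

The \emph{distance} $|t|$ of a ground term $t$ is the least number of parallel
steps leading from $t$ to a cons, and $\infty$ if $t$ does not reduce to a cons.

\begin{lemma}\label{lem:distance}
If $|t|$ is finite and $t\pto t'$, then $|t'|\le|t|$. For a root step,
$|t'|<|t|$.
\end{lemma}

\begin{proof}
Use induction on $|t|$. If $t$ is a cons, then the step is inner and $t'$ is a
cons. Otherwise choose $t\pto v$ with $|v|=|t|-1$. If $v=t'$ we are done. If not,
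take $w$ from Lemma~\ref{lem:diamond}. The induction hypothesis for $v\pto w$
gives
\[ |t'|\le|w|+1\le|v|+1=|t|, \]
where the second inequality is strict if $t\pto t'$ is a root step.
\end{proof}

\begin{proposition}\label{prop:fair}
Every fair run $v_0,v_1,\dots$ with $|v_0|$ finite reaches a cons.
\end{proposition}

\begin{proof}
Take a counterexample with $n=|v_0|$ minimal. By Lemma~\ref{lem:distance}, each
of its suffixes is again a counterexample, so $|v_i|=n$ for all $i$ and the run
has no root step. By fairness, no $v_i$ is a redex.

All $v_i$ have the same root symbol, which is not `$:$'. So the run induces a
fair run on each argument, which idles when the step is elsewhere. On a data
argument the induced run has finitely many steps, since $R_d$ terminates, and it
ends in a normal form by fairness. Passing to a suffix, we may assume that the
data arguments of $v_0$ are normal forms.

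Consider $n$ parallel steps from $v_0$ to a cons. As the root symbol changes, one
of them is a root step. Let $w$ be the source of the first such step. Then $w$ is
a redex, reached from $v_0$ by fewer than $n$ inner steps, and it has the same
root and data arguments as every $v_i$. Whenever the $j$-th argument of $w$ is a
cons, the $j$-th argument of $v_0$ has distance less than $n$. By minimality of
$n$, the run induced on this argument reaches a cons, and it consists of conses
from then on. By ($*$), $v_i$ is therefore a redex for all large $i$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Completeness of Theorem~\ref{thm:main}]
Assume (1). A ground term starting an infinite reduction has sort $s$, as $R_d$
terminates, and so it has finite distance. An infinite balanced $R$-reduction
from it is a fair run, so Proposition~\ref{prop:fair} gives (2).

Suppose that $t_0\to t_1\to\cdots$ violates (3). No $t_i$ is $\ovf$, which is a
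normal form, and no $t_i$ is a cons, whose only outermost step leads to $\ovf$.
Lemma~\ref{lem:cover}(b) gives a run with $v_0=t_0$ and $v_i\succeq t_i$, which
copies the $R$-steps and idles at the overflow steps. This run never reaches a
cons.

To see that it is fair, let $v_i$ have an exposed $R$-redex at $p$. There is no
`$:$' at a position $\le p$, so $t_i$ has the same symbols at these positions. By
Lemma~\ref{lem:cover}(a) and cleanness, $t_i$ has a redex at $p$. As the
reduction is balanced, it has a first step from $t_i$ onwards at a position
$p'\le p$. The symbol at $p'$ has not changed in the meantime and is not `$:$',
so this is an $R$-step and belongs to the run. Hence the run is fair,
contradicting Proposition~\ref{prop:fair}.
\end{proof}

\section{Using Outermost Termination Tools}

The applications in \cite{ZR} use only soundness, so they are not affected by
Example~\ref{ex:cex}. For the class treated there by tools, balancedness is
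automatic \cite[Section~5]{ZR}. On ground terms cleanness is automatic as well.

\begin{proposition}\label{prop:unary}
Let $R_d=\emptyset$, and let every symbol of $\Sigma_s$ have at most one stream
argument. Then every infinite outermost $R^+$-reduction from a ground term is
clean and balanced. Hence such a specification is productive if and only if $R^+$
has no infinite outermost reduction from a ground term.
\end{proposition}

\begin{proof}
In a ground term, the parent of a cons is an $R^+$-redex: it is a cons itself, or
exhaustiveness applies to it. So an outermost overflow step from a ground term is
at the root and ends the reduction. An infinite outermost reduction from a ground
term therefore never contains $\ovf$, and is clean. All redexes have sort $s$,
and the positions of sort $s$ in a term lie on one path. So each outermost step
is at or above every redex, and the reduction is balanced. Now apply
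Theorem~\ref{thm:main}.
\end{proof}

Even in this class, the restriction to ground terms is needed.

\begin{example}\label{ex:open}
Take $\Sigma_d=\{0\}$ and the rules $\sy{h}(x)\to\sy{g}(x,\sy{h}(x))$ and
$\sy{g}(0,\sigma)\to 0:\sigma$. A ground term of sort $s$ is a cons, or
$\sy{h}(0)$, or of the form $\sy{g}(0,t)$, so the specification is productive.
Still, the reduction
\[ \sy{h}(x)\to\sy{g}(x,\sy{h}(x))\to\sy{g}(x,\sy{g}(x,\sy{h}(x)))\to\cdots \]
is clean, and it is balanced and outermost because each term has only one redex.
\end{example}

\section{Conclusions}

Balanced outermost termination of $R\cup\{x:\sigma\to\ovf\}$ is sufficient for
productivity, but it is not necessary. On ground terms it becomes an exact
criterion when the overflow rule is confined to the root, or when only clean
reductions are counted. The necessity of both corrected conditions rests on the
fact that a root step strictly reduces the parallel distance to a cons, while no
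step increases it.

A method for proving balanced outermost termination of $R^+$, as called for in
\cite{ZR}, would necessarily fail on some productive specifications. Conditions
(2) and (3) of Theorem~\ref{thm:main} do not have this limitation, which makes
them natural targets for automation.

\end{document}
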